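# Monotone Retargeting: A Complexity Dichotomy for Ranking under Noisy Parity Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Monotone retargeting fits a linear ranking function while giving every query its own offset and its own monotone transformation of the grades. We ask for which noise models this is possible in polynomial time when the transformations may quantize. We consider families whose response curves increase continuously from 0 to 1, and assume a standard hardness conjecture for sparse or ordinary noisy parity. At every fixed list length $n\ge2$, ranking regret $\epsilon$ is then attainable in time polynomial in the dimension, the weight norm and $1/\epsilon$ *if and only if* the family has proportional odds. In particular the Gaussian, Poisson and Gumbel models are intractable, although they are statistically easy. For Gaussian and Gumbel noise with bounded scores and cut points, we also locate the list length at which the obstruction disappears. Lists of length $C\log(1/\epsilon)$ suffice for an online gradient method, while length $o(\log(1/\epsilon))$ defeats every polynomial statistical query learner.

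## 1 INTRODUCTION

Relevance grades are rarely comparable across queries. One assessor is generous and another is strict; one uses five grades and another uses two. A method for learning to rank (LETOR) has to extract a common scoring function from grades whose scale keeps changing.

Monotone retargeting (MR) [2] builds this requirement into its cost function. It fits a generalized linear model (GLM) while optimizing over an offset and a monotone transformation for each query. The margin equipped version of Acharyya and Ghosh, MEMR [1], adds margins, joint convexity and an online regret bound. The aim is a list-wise method at the price of a GLM, for a choice of GLMs, with quantized grades allowed. The guarantees of [1] concern the surrogate cost, and a basic question remains. *If the grades really are query-specific monotone images of a known GLM, can the correct ranking be learned in polynomial time, by MEMR or by anything else?*

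Three lines of work bear on this question.

(i) With binary grades, the model is the fixed effects binary choice model of econometrics. Manski [22] showed that the data determine the order within a query for essentially any noise. For logistic noise the offsets can be conditioned away [27, 3]. Chamberlain [10] proved that with two items and bounded features, only logistic noise guarantees identification of the weights. That statistical characterization fails for three or more items [13].

(ii) If the noise may vary arbitrarily with the input, the task contains learning halfspaces with Massart noise. This is computationally hard [11, 15, 16], and the efficient ranking guarantees of [17] are relative to random guessing. In our model the noise law is known exactly, and the hard instances control only one scalar offset per query.

(iii) For long lists, the influence of the offsets is known to decay quickly and can be corrected to high order [12, 14, 8, 5].

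In this paper we answer the question for the families described in Section 2.

(i) Under either of two noisy parity assumptions, and at every fixed list length, retargeting is tractable exactly for the *proportional odds* families [23]. Thus a computational form of Chamberlain's theorem holds at all lengths. Among natural exponential families with parameter space $\mathbb R$, only the two-point families are tractable. The models behind the squared and KL losses of [1] are hard, even when the true scores are separated by a margin.

(ii) Outside proportional odds, one fixed distribution defeats every ridge-regularized convex ranking loss. This needs no hardness assumption.

(iii) At fixed list length, statistical query learners for these families need $d^{\Omega(\log(1/\epsilon))}$ resources in sufficiently high dimension $d$. When the log-odds have slopes bounded above and below, we give an online algorithm whose running time has an exponent of the same order.

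(iv) For analytic location families with positive density, bounded scores and bounded cut points, we give a polynomial time online algorithm whose limiting regret is $e^{-\Omega(n)}$ on lists of length $n$. For Gaussian and Gumbel noise, a statistical query lower bound shows that the resulting length $\Theta(\log(1/\epsilon))$ is necessary. Rapid decay of bias is familiar from the work cited above. What we add is a global guarantee, for arbitrary features and with no initial estimate, and the computational lower bound.

Our **notation** is as follows. Vectors are bold, $\|\cdot\|$ is the Euclidean norm, $u_+=\max(u,0)$, and $\sigma(u)=1/(1+e^{-u})$ has inverse $\operatorname{logit}$. The positive constants $c,C$ may change from line to line.

## 2 BACKGROUND

**Monotone Retargeting:** For a query with feature matrix $A$, MR charges a weight vector $\boldsymbol w$ the cost
$$\min_{\boldsymbol r,\beta}\ D_\phi\big(\boldsymbol r\,\big\|\,(\nabla\phi)^{-1}(A\boldsymbol w+\beta\mathbf 1)\big),$$
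where $\boldsymbol r$ ranges over vectors ordered like the observed grades. MEMR constrains or rewards the gaps of $\boldsymbol r$. A regular Bregman divergence $D_\phi$ is, up to a term in $\boldsymbol r$ alone, the negative log-likelihood of an exponential family [4]. This suggests the following model.

**Response Families:** Let $\{P_\theta\}_{\theta\in\mathbb R}$ be a known family of laws on $\mathbb R$. Each upper half-line $H$, open or closed, has a *response curve* $F_H(\theta)=P_\theta(H)$. A curve is *trivial* if it is identically 0 or 1. We assume throughout that some curve is nontrivial, and that every nontrivial curve is an increasing homeomorphism of $\mathbb R$ onto $(0,1)$. This covers location families with a continuous, strictly increasing distribution function. It also covers nondegenerate natural exponential families with parameter space $\mathbb R$.

The family has **proportional odds** if every nontrivial curve is logistic, $F_H(\theta)=\sigma(\lambda\theta-b_H)$. The slope $\lambda$ is then common to all $H$, because curves of nested half-lines cannot cross.

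**Queries and Regret:** There is an unknown $\boldsymbol w^*\in\mathbb R^d$ with $\|\boldsymbol w^*\|\le B$, where $B\ge1$ is known. A query consists of a matrix $A$ with rows $\boldsymbol a_1,\dots,\boldsymbol a_n$ in the unit ball, an offset $\beta$, and a nondecreasing map $\Upsilon:\mathbb R\to[0,1]$. Its scores are $\boldsymbol s=A\boldsymbol w^*$ and its grades are
$$y_j=\Upsilon(z_j),\qquad z_j\sim P_{s_j+\beta}\ \text{ independently}.\tag{1}$$
The learner sees $A$, ranks the items, and then sees $\boldsymbol y$. It never sees $\beta$ or $\Upsilon$, and both may depend on $A$.

Let $\mu_j$ be the mean of $y_j$ given the query. The regret of a ranking is
$$\mathrm{reg}=\binom n2^{-1}\sum_{i\text{ ranked above }j}(\mu_j-\mu_i)_+ .\tag{2}$$
Sorting by $\boldsymbol s$ has zero regret. For fixed $n$, (2) is within constant factors of the regret in discounted cumulative gain with any strictly decreasing discounts. To see this, undo the inversions by adjacent swaps.

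A family is **tractable at length $n$** if some algorithm, given independent queries from an arbitrary distribution, returns a ranker of expected regret at most $\epsilon$ in time $\mathrm{poly}(d,B,1/\epsilon)$. The ranker may be randomized and nonlinear, but must be evaluable within the same time. Sample size is no obstacle. Expression (2) is the excess risk of the pairwise disagreement loss, so by the usual VC bound, empirical risk minimization over linear rankers has regret $O(\sqrt{d/m})$ from $m$ queries.

Our algorithms work online, against an adversary who chooses each query knowing the past. Returning the ranker of a random round makes them batch learners. We count real arithmetic operations and evaluations of elementary functions. We use the standard inequality [30] that the iterates $\boldsymbol w_1=\mathbf 0$, $\boldsymbol w_{l+1}=\boldsymbol w_l+\gamma\boldsymbol v_l$ satisfy
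$$\sum_{l\le T}\langle\boldsymbol v_l,\boldsymbol w^*-\boldsymbol w_l\rangle\le\frac{B^2}{2\gamma}+\frac\gamma2\sum_{l\le T}\|\boldsymbol v_l\|^2.\tag{3}$$

**Hardness Assumptions:** A noisy parity sample is a uniform bit string together with the parity of a hidden set of its bits, flipped with a constant rational probability below $1/2$. The number of samples is limited only by time. We use either of the following assumptions, for some noise rate.

- **(SP)** A hidden set of size $k$ among $N$ bits cannot be found in time $2^{O(k)}N^{O(\sqrt k)}$.
- **(LPN)** Noisy parities on $m$ bits cannot be distinguished from random labels in time $2^{O(m^{2/3})}$.

The best algorithms known to us take time $N^{\Theta(k)}$ [28] and $2^{O(m/\log m)}$ [7], respectively.

We also use the statistical query (SQ) model [19]. There the learner requests $M$ expectations of $[-1,1]$-valued functions of $(A,\boldsymbol y)$ and receives each within a tolerance $\tau$.

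## 3 FORMULATION

The argument has three parts.

**Rigidity:** Under proportional odds, the offset cancels from the odds that one item outgrades another, and a convex loss suffices (Section 3.1). For every other family, a change in the distribution of the offset can exactly conceal a small change in a score (Section 3.2).

**Hardness:** We use this freedom to hide a rare reversal of order behind a parity. This gives the dichotomy (Section 3.3) and quantitative lower bounds (Section 3.4).

**Algorithms:** The obstruction can be overcome with more time (Section 3.5) or with longer lists (Section 3.6).

### 3.1 Proportional Odds

Let $0<\kappa_0\le\kappa_1$. Call a query *$(\kappa_0,\kappa_1)$-regular* if, for every set $H=\{\Upsilon>v\}$ with a nontrivial curve, the difference quotients of $\operatorname{logit}F_H$ between the points $s_j+\beta$ lie in $[\kappa_0,\kappa_1]$. Under proportional odds every query is $(\lambda,\lambda)$-regular.

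**Lemma 1.** *In a regular query, let $t=s_i-s_j$ and $W=\mathbb E|y_i-y_j|\le1$. For some $\kappa\in[\kappa_0,\kappa_1]$,*
$$\mathbb E(y_i-y_j)_+=e^{\kappa t}\,\mathbb E(y_j-y_i)_+,\qquad\text{and hence}\qquad\mu_i-\mu_j=W\tanh(\kappa t/2).$$

*Proof.* Let $F_v$ be the curve of $\{\Upsilon>v\}$. Then
$$\mathbb E(y_i-y_j)_+=\int_0^1F_v(s_i+\beta)\big(1-F_v(s_j+\beta)\big)\,dv.$$
Compare this with the integral having $i$ and $j$ exchanged. Trivial curves contribute nothing to either. For the others, the ratio of the integrands lies between $e^{\kappa_0t}$ and $e^{\kappa_1t}$. □

Consider the convex loss
$$\ell(\boldsymbol w)=\binom n2^{-1}\sum_{i\ne j}(y_i-y_j)_+\log\big(1+e^{-\lambda\langle\boldsymbol w,\boldsymbol a_i-\boldsymbol a_j\rangle}\big).$$
It is a weighted RankNet loss [9]. Its consistency is the classical conditioning argument [27, 3], and we record the resulting regret bound.

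**Proposition 1.** *Under proportional odds, online gradient descent on $\ell$ has expected total regret at most $2\sqrt{\lambda B}\,T^{3/4}$ over $T$ rounds.*

*Proof.* Gradients have norm at most $2\lambda$. By (3) with $\gamma=B/(2\lambda\sqrt T)$, the total loss exceeds that of $\boldsymbol w^*$ by at most $2\lambda B\sqrt T$.

By Lemma 1, a pair with predicted gap $\hat t$ has expected excess loss $W\cdot\mathrm{KL}(\sigma(\lambda t)\,\|\,\sigma(\lambda\hat t))\ge0$. If the pair is misordered, Pinsker's inequality bounds this below by $W\tanh^2(\lambda t/2)/2\ge(\mu_i-\mu_j)^2/2$. Jensen's inequality gives $\mathbb E\sum\mathrm{reg}^2\le4\lambda B\sqrt T$. Now apply Cauchy–Schwarz. □

### 3.2 Concealing a Score

Fix a half-line $H$ with a nontrivial curve $F$. Call a query *simple* if $\Upsilon$ is the indicator of $H$, all $|s_j|\le1$, and $|\beta|\le R$ for a constant $R$. All our hard instances consist of simple queries. Every item is therefore informative, and lists are not lengthened by padding.

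Take scores $(t,0,\dots,0)$ and call $o=(y_1,\ y_2+\dots+y_n)$ the *outcome*. Given $o$, the arrangement of $y_2,\dots,y_n$ is uniform. Let $\boldsymbol p(t,\beta)\in\mathbb R^{2n}$ be the law of $o$, and put
$$\mathcal C(t)=\operatorname{conv}\{\boldsymbol p(t,\beta):|\beta|\le R\}.$$
These are the outcome laws that a random offset can produce. Consequently, *any rule that assigns to each feature vector of score $t$ an outcome law in $\mathcal C(t)$ defines an instance of model (1).* Interiors are taken within the hyperplane of vectors summing to one.

For $\boldsymbol\varphi\in\mathbb R^{2n}$ we have
$$\langle\boldsymbol\varphi,\boldsymbol p(t,\beta)\rangle=F(\beta+t)\,U(F(\beta))+V(F(\beta)).\tag{4}$$
Here $V$ and $U+V$ are the polynomials of degree at most $n-1$ with Bernstein coefficients $\varphi(0,\cdot)$ and $\varphi(1,\cdot)$.

**Lemma 2.** *Let $n\ge2$. If $F$ is not logistic, there are arbitrarily small $t$ of either sign for which $\mathcal C(t)$ has nonempty interior when $R$ is large enough.*

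*Proof.* It suffices that the vectors $\boldsymbol p(t,\beta)$, $\beta\in\mathbb R$, span $\mathbb R^{2n}$. Suppose they fail to span for all $t\in(0,\eta)$. The negative case is identical.

For each such $t$, (4) vanishes identically for some $(U,V)\ne(0,0)$, and necessarily $U\neq0$. Hence the homeomorphism
$$G_t(u)=F\big(F^{-1}(u)+t\big)$$
of $(0,1)$ is a rational function of degree at most $n-1$. It is also the $n$-fold iterate of $G_{t/n}$. Degrees multiply under composition and $2^n>n-1$, so both maps have degree one.

Thus $G_t$ is a Möbius map fixing 0 and 1. Such a map multiplies the odds $u/(1-u)$ by a constant. Therefore $\operatorname{logit}F(\beta+t)-\operatorname{logit}F(\beta)$ does not depend on $\beta$, first for $t\in(0,\eta)$ and then, by addition, for all $t$. A continuous function with this property is affine, so $F$ is logistic. □

For $n=2$, this linear dependence is the one in Chamberlain's argument [10]. For longer lists the tied scores matter: the non-logistic moment conditions of [13] become uninformative at ties, as observed there.

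Let $\mathcal B$ be the set of vectors with sum zero and $\ell_1$ norm at most one. Say that $(t_0,\boldsymbol p_0)$ has **slack** $\delta$ if
$$\boldsymbol p_0+\delta\mathcal B\subset\mathcal C(t)\quad\text{whenever }|t-t_0|\le\delta.$$

**Lemma 3.** *Suppose $\boldsymbol p_0+2\delta_0\mathcal B\subset\mathcal C(t_0)$, and $|F(\beta+t)-F(\beta+t_0)|\le\delta_0/2$ for all $|\beta|\le R$. Then $\boldsymbol p_0+\delta_0\mathcal B\subset\mathcal C(t)$. In particular, every interior point of $\mathcal C(t_0)$ has positive slack.*

*Proof.* We have $\|\boldsymbol p(t,\beta)-\boldsymbol p(t_0,\beta)\|_1=2|F(\beta+t)-F(\beta+t_0)|\le\delta_0$. Hence $\boldsymbol p_0+2\delta_0\mathcal B\subset\mathcal C(t)+\delta_0\mathcal B$. Comparing support functions cancels $\delta_0\mathcal B$. The last claim follows from uniform continuity of $F$. □

**Summary:** Outside proportional odds, a whole ball of outcome laws is compatible with a whole interval of scores.

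### 3.3 The Dichotomy

Let $F$ be non-logistic, and let $\vartheta\in(0,1]$ be one minus twice the parity noise rate. By Lemma 2, choose $R$ and $-\frac12\le t_1<0<t_0\le\frac12$ such that $\mathcal C(t_0)$ and $\mathcal C(t_1)$ have rational interior points $\boldsymbol p_0$ and $\boldsymbol p_1$.

The $t_i$ may be arbitrarily small, and interior points are dense in these convex sets. We may therefore take both points so close to the positive vector $\boldsymbol p(0,0)$ that
$$\boldsymbol p_0\pm(\boldsymbol p_1-\boldsymbol p_0)/\vartheta\quad\text{are probability vectors.}\tag{5}$$
Let $\delta\le t_0/2$ be a slack of $(t_0,\boldsymbol p_0)$. Choose $\rho=2^{-\ell}\le\frac14$, with $\ell$ an integer, so that $\rho'=\rho/(1-\rho)\le\delta/2$. All these quantities are constants.

For $\boldsymbol x\in\{0,1\}^N$ put $\xi_i=1$ if $x_i=1$ and $\xi_i=-\rho'$ otherwise, and let $\xi_J=\prod_{i\in J}\xi_i$. A *source* for a set $S$ of size $k\ge2$ is a distribution of $(\boldsymbol x,b)$, with $b=\pm1$, such that
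$$\mathbb E[b\mid\boldsymbol x]=\vartheta\,\xi_S.$$
Write $\mathrm{AND}_S=\prod_{i\in S}x_i$.

**Proposition 2.** *Suppose the family is tractable at length $n$ on simple queries. Given a source and $\alpha\in(0,1)$, one can find in time $\mathrm{poly}(N^{\sqrt k},1/\alpha)$, with probability $0.9$, a possibly randomized predicate $h$ with $\Pr[h\ne\mathrm{AND}_S]\le\alpha$.*

*Proof.* We use the Chebyshev approximation of AND [24]. Trading degree against sparsity in a parity reduction is in the spirit of [20].

Let $r=\lceil\sqrt{k/\delta}\rceil$, let $\mathsf T_r$ be the Chebyshev polynomial, and set
$$Q(u)=\frac{\mathsf T_r(u/(k-1))}{\mathsf T_r(k/(k-1))},\qquad t(\boldsymbol x)=t_0+(t_1-t_0)\,Q\Big(\sum_{i\in S}x_i\Big).$$
Since $\mathsf T_r(1+v)\ge1+r^2v$ for $v\ge0$, we have $|Q|\le\delta$ on $[0,k-1]$. So $t(\boldsymbol x)=t_1$ if $\mathrm{AND}_S=1$, and $|t(\boldsymbol x)-t_0|\le\delta$ otherwise. In both cases $|t(\boldsymbol x)|\le1$.

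Use the features $\boldsymbol a_1=(\xi_J)_{|J|\le r}/d$, where $d\le(N+1)^r$ is their number, and $\boldsymbol a_2=\dots=\boldsymbol a_n=\mathbf 0$. Under the product measure with $\Pr[x_i=1]=\rho$, the $\xi_J$ are orthogonal with squared norms $(\rho')^{|J|}$. By Parseval's identity, $t(\boldsymbol x)=\langle\boldsymbol w^*,\boldsymbol a_1\rangle$ with $\|\boldsymbol w^*\|\le B:=d(\rho')^{-r/2}$. Both $d$ and $B$ are $N^{O(\sqrt k)}$.

Given $(\boldsymbol x,b)$, draw the outcome from $\boldsymbol p_0+b(\boldsymbol p_1-\boldsymbol p_0)/\vartheta$, as (5) permits. This uses no knowledge of $S$. Given $\boldsymbol x$, the outcome has law
$$\boldsymbol p_0+\xi_S\,(\boldsymbol p_1-\boldsymbol p_0).\tag{6}$$
If $\mathrm{AND}_S=1$, this law is $\boldsymbol p_1\in\mathcal C(t_1)$. Otherwise $|\xi_S|\le\rho'$, so it lies in $\boldsymbol p_0+\delta\mathcal B\subset\mathcal C(t(\boldsymbol x))$. We have simulated an instance of (1) exactly.

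Run the learner, and let $h=1$ when its ranker puts item 2 above item 1. The first score is $t_1<0$ when $\mathrm{AND}_S=1$, and at least $t_0/2$ otherwise. Since $|\beta|\le R$, every error of $h$ costs regret at least a constant $c$. Take $\epsilon=c\alpha/10$ and apply Markov's inequality. □

**Theorem 1.** *Assume (SP) or (LPN). For every response family as in Section 2 and every fixed $n\ge2$, the family is tractable at length $n$ if and only if it has proportional odds. Hardness holds already for simple queries.*

*Proof.* Proposition 1 gives one direction. For the other, take a non-logistic curve and suppose the family is tractable. We refute both assumptions.

*Sparse parity.* Let $\boldsymbol u\in\{\pm1\}^N$ be uniform, with $\mathbb E[b\mid\boldsymbol u]=\vartheta\prod_{i\in S}u_i$. Independently for each $i$, set $x_i=1$ with probability $2\rho$ if $u_i=1$, and set $x_i=0$ in all other cases. Then $\Pr[x_i=1]=\rho$ and $\mathbb E[u_i\mid x_i]=\xi_i$, so $(\boldsymbol x,b)$ is a source.

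Apply Proposition 2 with $\alpha=\rho^k/8$. For $i\in S$ we get $\mathbb E[hx_i]\ge7\rho^k/8$. For $i\notin S$ we get $\mathbb E[hx_i]\le\rho^{k+1}+\alpha\le3\rho^k/8$. A further $O(\rho^{-2k}\log N)$ samples reveal $S$. The total time is $2^{O(k)}N^{O(\sqrt k)}$.

*Ordinary parity.* Let $L=\lceil m^{1/3}\rceil$ and $k=L^2$, with $m$ large. Pad the samples with random bits and the secret with zeros. Split them into blocks $\boldsymbol u_j,\boldsymbol v_j\in\mathbb F_2^L$ for $j\le k$. Discard samples with a zero block, which have probability at most $k2^{-L}\le\frac12$.

For each $j$ draw a uniform $\ell$-dimensional subspace $\mathcal W_j$ containing $\boldsymbol u_j$. Define $N=k2^L$ bits by
$$x_{j,\boldsymbol v}=\mathbb 1[\boldsymbol v\perp\mathcal W_j],\qquad\boldsymbol v\in\mathbb F_2^L.$$
These bits determine the subspaces. Given the subspaces, the $\boldsymbol u_j$ are independent and uniform on $\mathcal W_j\setminus\{\mathbf 0\}$. The conditional mean of $(-1)^{\langle\boldsymbol v_j,\boldsymbol u_j\rangle}$ is therefore 1 if $\boldsymbol v_j\perp\mathcal W_j$, and $-1/(2^\ell-1)=-\rho'$ otherwise. We have a source for $S=\{(j,\boldsymbol v_j):j\le k\}$.

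The subspaces are independent and uniform. Each bit of $S$ equals 1 with probability at least $(2^{L-\ell}-1)/(2^L-1)\ge\rho/2$. With $\alpha=(\rho/2)^k/2$, Proposition 2 gives
$$\mathbb E[hb]=\vartheta\,\mathbb E[h\xi_S]\ge\vartheta\big(\Pr[\mathrm{AND}_S=1]-\alpha\big)\ge\vartheta\alpha.$$
For random labels $\mathbb E[hb]=0$, whatever $h$ is. Stopping the learner at its time bound and estimating $\mathbb E[hb]$ on fresh samples distinguishes the two cases. The time is $2^{O(k)}N^{O(\sqrt k)}=2^{O(m^{2/3})}$. □

The same instance gives an unconditional statement, akin to that of Long and Servedio [21] for classification.

**Corollary 1.** *If the family lacks proportional odds, then for each $n\ge2$ there are a distribution of simple queries and a constant $c>0$ with the following property. For every real-valued $\mathcal L$ convex in its first argument and every $C>0$, any minimizer of*
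$$\mathbb E\,\mathcal L(A\boldsymbol w,\boldsymbol y)+\tfrac C2\|\boldsymbol w\|^2$$
*gives the same score vector to all queries. With ties broken independently of the features, its regret is at least $c$.*

*Proof.* Take $N=k$ so large that $k>r$. Use the product measure on $\boldsymbol x$ and the outcome law (6). By orthogonality, $\mathbb E[\xi_J\mid\boldsymbol y]=0$ for $1\le|J|\le r$. By Jensen's inequality given $\boldsymbol y$, zeroing the weights of these features does not increase the loss. It strictly decreases the penalty unless they were already zero. Finally, a ranking that ignores $\boldsymbol x$ misorders items 1 and 2 with probability at least $\rho^k$. □

**Summary:** Tractability is decided by the noise law. Corollary 1 covers every retargeting cost that is convex in the scores once targets, gaps and offsets are minimized out, whatever its margins.

### 3.4 Statistical Query Lower Bounds

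We now relate the amount of slack to the size of the obstruction. Matching moments by duality is standard in such bounds [15], as is counting orthogonal alternatives [6]. Put
$$c_0=\binom n2^{-1}\min_{|\beta|\le R,\ \pm}|F(\beta\pm t_0)-F(\beta)|.$$

**Proposition 3.** *Let $(t_0,\boldsymbol p_0)$ have slack $\delta\le\frac12$, with $0<t_0\le\frac13$. Let $r$ be the least odd integer with $2^{-r}\le\delta$. Take integers $k\ge32\ln(12n/\delta)$ and $d\ge(4k)^{2r}$, and let $B=\sqrt d$. An SQ learner with expected regret at most $c_04^{-k}/8$ on all distributions of simple queries has $M/\tau^2\ge d^{k/(128r)}$.*

*Proof.* *An outcome law with no low-degree terms.* Let $\boldsymbol z\in\{\pm1\}^k$ be uniform, with coordinate average $\bar z$. Set
$$t(\boldsymbol z)=t_0(1-2\bar z^{\,r}),\qquad\mathcal Z=\{|\bar z|\le\tfrac12\},\qquad m=\lfloor k/32\rfloor.$$
Then $|t|\le1$ everywhere, $|t-t_0|\le\delta$ on $\mathcal Z$, and $\Pr[\mathcal Z^c]\le2e^{-k/8}$.

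A polynomial $Q$ of degree at most $m$ on the cube satisfies $\|Q\|_2\le e^m\|Q\|_1$ [25, Theorem 9.22]. By Cauchy–Schwarz, $\mathbb E|Q|\mathbb 1_{\mathcal Z^c}\le\eta\,\mathbb E|Q|$, where $\eta=\sqrt2e^{-k/32}\le\frac12$. Hence
$$\mathbb E|Q|\mathbb 1_{\mathcal Z^c}\le2\eta\,\mathbb E|Q|\mathbb 1_{\mathcal Z}.\tag{7}$$

Let $\boldsymbol f(\boldsymbol z)=(\boldsymbol p(t(\boldsymbol z),0)-\boldsymbol p_0)\mathbb 1_{\mathcal Z^c}$, whose coordinates are bounded by 1. By (7) and the Hahn–Banach theorem, the functional $Q\mapsto-\mathbb E[Qf_o]$ equals $\mathbb E[Qh_o]$ for some $h_o$ supported on $\mathcal Z$ with $|h_o|\le2\eta$. Choose $h_o$ in this way for all outcomes but one, and define the last by $\sum_oh_o=0$.

Since $\sum_of_o=0$, every coordinate of $\boldsymbol f+\boldsymbol h$ is orthogonal to all polynomials of degree at most $m$. Moreover $\|\boldsymbol h(\boldsymbol z)\|_1\le8n\eta\le\delta$. Therefore
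$$\tilde{\boldsymbol p}(\boldsymbol z):=\boldsymbol p_0+\boldsymbol f(\boldsymbol z)+\boldsymbol h(\boldsymbol z)\in\mathcal C(t(\boldsymbol z))\quad\text{for every }\boldsymbol z.$$

*Many orthogonal instances.* Let $q$ be the largest power of two with $1+(kq)^r\le d$. Then $q\ge d^{1/(2r)}\ge4k$. Restrict the polynomials of degree at most $m$ over $\mathbb F_q$ to $k$ fixed points. Their graphs form a collection $\mathcal S$ of $q^{m+1}$ subsets of a ground set of size $kq$. Each has size $k$, and any two share at most $m$ elements.

For uniform $\boldsymbol x\in\{\pm1\}^{kq}$, let $\boldsymbol a_1=(1,\boldsymbol x^{\otimes r})/\sqrt d$, padded with zeros, and let the other rows vanish. Instance $S$ has first score $t(\boldsymbol x_S)$ and outcome law $\tilde{\boldsymbol p}(\boldsymbol x_S)$. Its weight vector has norm at most $\sqrt{5d}\,t_0\le B$.

Take as reference the law in which the outcome is drawn from $\boldsymbol p_0$ independently of $\boldsymbol x$. Let $1+\Delta_S$ be the density of instance $S$ with respect to it. The Fourier expansion of $\Delta_S$ in $\boldsymbol x$ involves only subsets of $S$ of size greater than $m$, so the $\Delta_S$ are orthogonal. Slack forces every coordinate of $\boldsymbol p_0$ to be at least $\delta/2$, so $\|\Delta_S\|_2^2\le2/\delta$. By Bessel's inequality, a requested expectation differs from its reference value by more than $\tau$ for at most $2/(\delta\tau^2)$ sets $S$.

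*No ranker serves two instances.* Let $S\ne S'$. With probability at least $4^{-k}$, $\boldsymbol x$ equals $1$ on $S$ and $-1$ on $S'\setminus S$. The first score is then $-t_0$ under $S$ and at least $t_0$ under $S'$. So any ranker has regret below $c_04^{-k}/2$ for at most one set.

Let the oracle return the reference value whenever the tolerance permits, and fix the learner's coins. The learner returns the same ranker for all but $2M/(\delta\tau^2)$ sets. If this number were at most $|\mathcal S|/4$, the average regret over $\mathcal S$ would be at least $c_04^{-k}/4$, a contradiction. Thus $M/\tau^2\ge\delta q^{k/32}/8$. Since $q^{k/64}\ge e^{k/32}\ge8/\delta$, this is at least $q^{k/64}\ge d^{k/(128r)}$. □

To let the list length grow we need to control the slack.

**Lemma 4.** *If $F$ extends to an entire function, there are $t_0\in(0,\frac13]$ and $C$ such that, for $R=1$ and every $n\geq2$, some $(t_0,\boldsymbol p_0)$ has slack $e^{-Cn}$.*

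*Proof.* First, there are complex $\zeta,\zeta'$ with $F(\zeta)=F(\zeta')$ whose difference is not a period of $F$. Otherwise $F$ is injective modulo its period group, which is trivial or infinite cyclic. In the first case $F$ is affine. In the second it induces an injective holomorphic function on $\mathbb C\setminus\{0\}$, so $F(z)=a+be^{\lambda z}$. Neither form maps $\mathbb R$ increasingly onto $(0,1)$.

By the identity theorem, choose $t_0\in(0,\frac13]$ with $F(\zeta+t_0)\ne F(\zeta'+t_0)$. Take small discs about $\zeta$ and $\zeta'$ such that $|F(z+t_0)-F(z'+t_0)|\ge c$ for $z$ in the first and $z'$ in the second. By the open mapping theorem, their images under $F$ contain a common disc $\mathcal D$. None of these choices depends on $n$.

Let $\|\boldsymbol\varphi\|_\infty=1$. Let $g(\beta)$ be the entire function (4) at $t=t_0$, and put $\mathsf m=\max_{[-1,1]}|g|\le1$. On a fixed large disc, $|g|\le e^{O(n)}$. Apply the two-constants theorem [26] to this disc slit along $[-1,1]$. It gives $|g|\le e^{O(n)}\mathsf m^\omega$ on both small discs, where $\omega>0$ is a lower bound there for the harmonic measure of the slit.

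For $u\in\mathcal D$, take preimages $z,z'$ in the two discs. By (4),
$$g(z)-g(z')=\big(F(z+t_0)-F(z'+t_0)\big)\,U(u).$$
So $U$, and then $V$, is bounded by $e^{O(n)}\mathsf m^\omega$ on $\mathcal D$. Cauchy's estimates give a bound of the same form on their monomial coefficients. Each Bernstein coefficient is at most the sum of the absolute monomial coefficients. Hence $1\le e^{O(n)}\mathsf m^\omega$, that is, $\mathsf m\ge e^{-O(n)}$.

By duality, each coordinate vector can be written as $\boldsymbol e_o=\int\boldsymbol p(t_0,\beta)\,d\nu_o(\beta)$, for a signed measure $\nu_o$ on $[-1,1]$ of total variation $e^{O(n)}$. Let $Z$ be the sum of these total variations. Set $\nu=\sum_o|\nu_o|/Z$ and $\boldsymbol p_0=\int\boldsymbol p(t_0,\beta)\,d\nu$. For $\boldsymbol v\in\mathcal B/Z$, the measure $\nu+\sum_ov_o\nu_o$ is a probability measure representing $\boldsymbol p_0+\boldsymbol v$. Lemma 3 and the local Lipschitz continuity of $F$ finish the proof. □

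**Theorem 2.** *Consider SQ learners with expected regret at most $\epsilon$ on all distributions of simple queries, with $B=\sqrt d$.*

*(a) If $F$ is not logistic and $n\ge2$ is fixed, there are $c,C,R$ such that*
$$M/\tau^2\ge d^{\,c\log(1/\epsilon)}\qquad\text{whenever }\epsilon\le1/C\text{ and }d\ge(\log(1/\epsilon))^{C}.$$

*(b) If $F$ is entire, there are $c,C$ independent of $n$ such that, with $R=1$,*
$$M/\tau^2\ge d^{\,c\log(1/\epsilon)/n}\qquad\text{whenever }\epsilon\le e^{-Cn}\text{ and }d\ge(\log(1/\epsilon))^{Cn}.$$

*Proof.* Apply Proposition 3 with the largest $k$ for which $\epsilon\le c_04^{-k}/8$. In (a), Lemmas 2 and 3 make $\delta$, $r$ and $c_0$ constants. In (b), Lemma 4 gives $\delta=e^{-O(n)}$, $r=O(n)$ and $c_0=\Omega(n^{-2})$. In both cases, for large enough $C$, we have $k=\Theta(\log(1/\epsilon))$ and the conditions on $k$ and $d$ hold. □

**Summary:** At fixed length, the exponent of the dimension must grow like $\log(1/\epsilon)$ for SQ learners. For entire curves, longer lists can divide it by no more than $O(n)$.

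### 3.5 Online Algorithm for Short Lists

On regular queries, Lemma 1 determines a score gap up to the factor $\chi=\kappa_1/\kappa_0$. We exploit this with polynomials that are small on the interval of ambiguity. Fix $\epsilon\in(0,\frac12]$, and let
$$L=\max(1,B\kappa_1),\qquad r=2\lceil\chi\ln(\chi/\epsilon)\rceil+1.$$

**Lemma 5.** *For each $p\in[0,1]$ there is a product $\psi_p(t)$ of $r$ factors $a+a't$, each with $|a|\le1$ and $B|a'|\le L^2/\epsilon^2$, such that*
$$(u-p)\,\psi_p(t)\ge(-u)_+-\epsilon$$
*whenever $|t|\le2B$, $\kappa\in[\kappa_0,\kappa_1]$ and $u=\tanh(\kappa t/2)$.*

*Proof.* Unused factors are set to 1. If $p\ge1-\epsilon$, take $\psi_p=-1$.

If $p\le\epsilon^2/(2L)$, take $\psi_p=\kappa_1t/(2\epsilon)$. Then $u\psi_p\ge u^2/\epsilon\ge|u|-\epsilon/4$ and $|p\psi_p|\le\epsilon/2$.

Otherwise let $\zeta=\kappa_1t/(2\operatorname{artanh}p)$ and
$$\psi_p=(\zeta-1)(1-\zeta/\chi)^{r-1}.$$
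The coefficient bounds follow from $\operatorname{artanh}p\ge p$. If $\zeta<1$ then $u<p$, and if $\zeta>\chi$ then $u>p$. So $(u-p)\psi_p\ge0$ outside $1\le\zeta\le\chi$. When $t\le0$, the product is at least $p+|u|$. On $1\le\zeta\le\chi$ we have $u>0$, and the product has absolute value at most $\chi(1-1/\chi)^{r-1}\le\epsilon$. □

**Theorem 3.** *On $(\kappa_0,\kappa_1)$-regular queries, there is an online algorithm using $O(n^2T(d+r))$ operations per round whose expected total regret is at most*
$$n^2\big(\epsilon T+7\,(4L^2/\epsilon^2)^r\,T^{3/4}\big).$$
*For fixed $n,\kappa_0,\kappa_1$, regret $\epsilon$ is thus attainable in time $d\,(B/\epsilon)^{O(\log(1/\epsilon))}$.*

*Proof.* We treat each pair $i<j$ by defensive forecasting [18, 29]. Put $\boldsymbol x=(\boldsymbol a_i-\boldsymbol a_j)/2$, $D=y_i-y_j$ and $\Phi(\boldsymbol x)=((1,\boldsymbol x)/\sqrt2)^{\otimes r}$, so that $\|\Phi\|\le1$.

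Forecasts $p$ lie on the grid of step $h=1/\lceil\sqrt T\rceil$ in $[-1,1]$, which has at most $5\sqrt T$ points. Let $\boldsymbol V_p$ be the sum of $(D-p|D|)\Phi(\boldsymbol x)$ over past rounds with forecast $p$. Let $\boldsymbol V$ be the concatenation of these vectors.

In the current round compute $\gamma_p=\langle\boldsymbol V_p,\Phi(\boldsymbol x)\rangle$ for all $p$. This needs only inner products with past inputs. If $\gamma_1\ge0$, forecast $1$. Failing that, if $\gamma_{-1}\le0$, forecast $-1$. Otherwise $\gamma_p$ changes sign between two neighboring grid points, and we randomize between them so that $\mathbb E\gamma_p=0$. Item $i$ wins the pair if $p\ge0$, and item $j$ wins otherwise.

In all three cases $\mathbb E[\gamma_p(D-p|D|)]\le h\|\boldsymbol V\|$ for every $D\in[-1,1]$. So a round takes $a^2=\mathbb E\|\boldsymbol V\|^2$ to at most $(a+h)^2+4$. By induction, at the end $\mathbb E\|\boldsymbol V\|\le hT+2\sqrt T\le3\sqrt T$.

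For $p<0$ define $\psi_p(t)=-\psi_{-p}(-t)$. By Lemma 1, $\mathbb E[D-p|D|]=W(u-p)$ given the query and the forecast. By Lemma 5, the pair's regret in the round is therefore at most
$$\epsilon+\mathbb E\big[(D-p|D|)\,\psi_p(t)\big].$$
Since $t=\langle2\boldsymbol w^*,\boldsymbol x\rangle$, each $\psi_p(t)$ is a fixed linear function of $\Phi(\boldsymbol x)$, with norm at most $(4L^2/\epsilon^2)^r$. Sum over the rounds and apply Cauchy–Schwarz. The pair's total regret is at most $\epsilon T+(4L^2/\epsilon^2)^r(5\sqrt T)^{1/2}\,3\sqrt T$.

Finally, rank the items by their numbers of wins. Let $\eta$ be the largest gap $|\mu_i-\mu_j|$ among wrongly decided pairs, or 0 if there are none. If $\mu_i>\mu_j+2\eta$, then $i$ beats $j$ and every item that $j$ beats, so $i$ is ranked higher. Hence $\mathrm{reg}\le2\eta$, which is at most twice the sum of the pair regrets. □

**Summary:** Simple queries are regular when $F'$ is continuous and positive. For $B=\sqrt d$ and $d\ge1/\epsilon$, the running time is $d^{O(\log(1/\epsilon))}$, of the same form as the lower bound in Theorem 2(a).

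### 3.6 Online Algorithm for Long Lists

Now take a location family for which $F(\theta)=P_\theta((0,\infty))$ is real analytic with $F'>0$. Call a query *$R$-bounded* if all $|s_j|\le R$ and $\Upsilon$ equals 0 below $\beta-R$ and 1 above $\beta+R$. In this section constants depend only on $F$ and $R$. Computing a Taylor coefficient of $F$, or solving a scalar monotone equation, counts as one operation.

Draw a uniform level $v\in(0,1)$ and replace each grade by the bit $\mathbb 1[y_j>v]$. Given $v$, the bits are independent with means $F(s_j+\beta')$ for some $|\beta'|\le R$. Until Theorem 4, $y_j$, $\mu_j$ and $\beta$ refer to these bits, their means and their offset.

Let $\hat{\boldsymbol s}\in[-R-1,R+1]^n$ be the predicted scores. Define $b^*$ by $\sum_jF(\hat s_j+b^*)=\sum_j\mu_j$. It lies in $I=[-3R-1,3R+1]$. The ideal update would use the residuals $y_j-F(\hat s_j+b^*)$, but $b^*$ is unknown.

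We estimate $F(\hat s_i+b^*)$ by a series in products of independent residuals. Sample splitting and higher-order correction are borrowed from [8]. The product form allows the order to be proportional to $n$. The random groups keep the estimate accurate even when $\hat{\boldsymbol s}$ is far from $\boldsymbol s$.

Let $f_0\le F'\le f_1$ on $[-4R-2,4R+2]$, with $f_0>0$. Choose $\varrho>0$ so that $F$ is holomorphic within distance $\varrho$ of this interval, with $|F|\le2$ and $\operatorname{Re}F'\ge f_0/2$. Set $\Lambda=\max(1,4/(f_0\varrho))$. Choose $\eta>0$ so small that, with $\eta'=3\eta f_1/f_0$,
$$3\eta/f_0\le\varrho,\qquad\Lambda\eta'\le\tfrac18,\qquad6\Lambda\eta'f_1\le f_0/2.\tag{8}$$
Let $m=\lceil\eta^{-2}\rceil$ and $K=\lfloor\alpha n\rfloor$. The constant $\alpha>0$ is chosen so that $Km\le\eta^2n$ and $(2\Lambda)^{2K}\le e^{\eta^2n/2}$. We assume $n$ is large enough that $K\ge1$. Figure 1 gives the update.

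> 1. Draw disjoint uniformly random groups $\mathcal G_1,\dots,\mathcal G_K$ of $m$ items. Let $\mathcal G_0$ hold the rest.
> 2. Choose $b\in I$ to bring $\operatorname{avg}_{\mathcal G_0}F(\hat s_j+b)$ closest to $\operatorname{avg}_{\mathcal G_0}y_j$.
> 3. For $1\le l\le K$, set
> $$D_l=\operatorname{avg}_{\mathcal G_l}[y_j-F(\hat s_j+b)],\qquad u_l(z)=\operatorname{avg}_{\mathcal G_l}[F(\hat s_j+b+z)-F(\hat s_j+b)].$$
> 4. For each item $i$, set $\phi_0(z)=F(\hat s_i+b+z)$, $\ \phi_l=(\phi_{l-1}-\phi_{l-1}(0))/u_l$, and
> $$\hat y_i=\sum_{l=0}^{K-1}\phi_l(0)\,D_1\cdots D_l.$$
> 5. Let $\boldsymbol g$ be $\boldsymbol y-\hat{\boldsymbol y}$ with its average subtracted from every coordinate.

**Figure 1:** Debiased residuals.

Write $\|\boldsymbol v\|_n=\|\boldsymbol v\|/\sqrt n$. Let $\boldsymbol e$ be $\boldsymbol s-\hat{\boldsymbol s}$ with its average subtracted.

**Lemma 6.** *The vector $\boldsymbol g$ satisfies $\mathbb E\|\boldsymbol g\|_n^2\le C$ and*
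$$\tfrac1n\langle\mathbb E\boldsymbol g,\ \boldsymbol s-\hat{\boldsymbol s}\rangle\ge\tfrac{f_0}2\|\boldsymbol e\|_n^2-Ce^{-cn}.$$

*Proof.* *The series.* On $|z|\le\varrho$, the ratio $u_l(z)/z$ is an average of values of $F'$, so its modulus is at least $f_0/2$. Each $\phi_l$ is therefore holomorphic on this disc. The maximum principle gives $|\phi_l|\le2\Lambda^l$. Unrolling the recursion yields
$$\phi_0(z)=\sum_{l<K}\phi_l(0)\,u_1(z)\cdots u_l(z)+\phi_K(z)\,u_1(z)\cdots u_K(z).\tag{9}$$

*The groups.* Let $\Delta_j=\mu_j-F(\hat s_j+b^*)$ and $\varsigma=\|\boldsymbol\Delta\|_n\le1$. Let $\bar\Delta_l$ be the average of $\boldsymbol\Delta$ over $\mathcal G_l$. The $\Delta_j$ sum to zero. By Cauchy–Schwarz, on any set omitting at most $\eta^2n$ items their mean has modulus at most $2\eta\varsigma$. Their mean square on that set is at most $2\varsigma^2$. Sampling without replacement thus gives, for $l\ge1$,
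$$\mathbb E[\bar\Delta_l^2\mid\mathcal G_1,\dots,\mathcal G_{l-1}]\le4\eta^2\varsigma^2+2\varsigma^2/m\le(\eta'\varsigma)^2.\tag{10}$$

*The preliminary offset.* Let $\mathcal E$ be the event $|\operatorname{avg}_{\mathcal G_0}(y_j-\mu_j)|\le\eta$. By Hoeffding's inequality it fails with probability at most $2e^{-\eta^2n}$. We always have $|\hat y_i|\le(2\Lambda)^K$. So the failure of $\mathcal E$ contributes $O(e^{-cn})$ to the first two moments of $\hat y_i$.

Put $z^*=b^*-b$. On $\mathcal E$, using $|\bar\Delta_0|\le2\eta$, we get $|z^*|\le3\eta/f_0\le\varrho$ and $|u_l(z^*)|\le\eta'$.

*The moments.* Condition on the groups and on the bits in $\mathcal G_0$. The $D_l$ are then independent, with means $u_l(z^*)+\bar\Delta_l$ and variances at most $\eta^2$. By (9), on $\mathcal E$ the conditional mean of $\hat y_i$ differs from $\phi_0(z^*)=F(\hat s_i+b^*)$ by at most
$$\sum_{l<K}2\Lambda^l\Big(\prod_{l'=1}^{l}(\eta'+|\bar\Delta_{l'}|)-(\eta')^l\Big)+2(\Lambda\eta')^K.$$
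Average over the groups, applying (10) to one group at a time. The product has expectation at most $(\eta')^l(1+\varsigma)^l$, and $(1+\varsigma)^l-1\le2^l\varsigma$. Summing the geometric series gives
$$|\mathbb E\hat y_i-F(\hat s_i+b^*)|\le6\Lambda\eta'\varsigma+Ce^{-cn}.\tag{11}$$

The same conditioning gives $\mathbb E[\mathbb 1_{\mathcal E}D_1^2\cdots D_l^2]\le(3\eta')^{2l}$. By Minkowski's inequality, $\mathbb 1_{\mathcal E}\hat y_i$ has $L^2$ norm at most $2\sum_l(3/8)^l$. This proves the bound on $\mathbb E\|\boldsymbol g\|_n^2$.

*The drift.* Let $e_j'=s_j+\beta-\hat s_j-b^*$. Then $\Delta_je'_j\ge f_0(e'_j)^2$ and $\varsigma\le f_1\|\boldsymbol e'\|_n$. Also $\|\boldsymbol e\|_n\le\|\boldsymbol e'\|_n\le C$. Since the $\Delta_j$ sum to zero, $\langle\boldsymbol\Delta,\boldsymbol e\rangle=\langle\boldsymbol\Delta,\boldsymbol e'\rangle$. By (11),
$$\tfrac1n\langle\mathbb E\boldsymbol g,\boldsymbol s-\hat{\boldsymbol s}\rangle=\tfrac1n\langle\mathbb E(\boldsymbol y-\hat{\boldsymbol y}),\boldsymbol e\rangle\ge(f_0-6\Lambda\eta'f_1)\|\boldsymbol e'\|_n^2-Ce^{-cn}.$$
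Condition (8) finishes the proof. □

**Theorem 4.** *For a location family with real analytic $F$ and $F'>0$, there is an online linear ranker, using $O(nd)+\mathrm{poly}(n)$ operations per round, whose expected total regret on $R$-bounded queries is at most*
$$C\sqrt B\,T^{3/4}+Ce^{-cn}\,T.$$

*Proof.* For bounded $n$ the claim is trivial, since $\mathrm{reg}\le1$. Otherwise start at $\boldsymbol w=\mathbf 0$, sort by $\hat{\boldsymbol s}=A\boldsymbol w$, and add $(B/\sqrt T)\boldsymbol v$ to $\boldsymbol w$, where $\boldsymbol v$ is chosen as follows.

If some $|\hat s_j|>R+1$, take $\boldsymbol v=-\operatorname{sign}(\hat s_j)\boldsymbol a_j$. Then $\langle\boldsymbol v,\boldsymbol w^*-\boldsymbol w\rangle\ge1\ge\mathrm{reg}^2$.

Otherwise take $\boldsymbol v=\frac1n\sum_jg_j\boldsymbol a_j$. The coefficients $\phi_l(0)$ are computed by dividing power series truncated at order $K$. In the original grades a misordered pair costs at most $f_1|s_i-s_j|\le f_1|e_i-e_j|$. Hence $\mathrm{reg}\le2f_1\|\boldsymbol e\|_n$, and Lemma 6 applies.

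In both cases $\mathbb E\|\boldsymbol v\|^2\le C$ and $\langle\mathbb E\boldsymbol v,\boldsymbol w^*-\boldsymbol w\rangle\ge c\,\mathrm{reg}^2-Ce^{-cn}$. By (3), $\mathbb E\sum\mathrm{reg}^2\le CB\sqrt T+CTe^{-cn}$. Now apply Cauchy–Schwarz. □

**Corollary 2.** *Consider a location family with entire $F$ and $F'>0$ on $\mathbb R$, on 1-bounded queries. For $\epsilon\le\frac12$ and $n\ge C\log(1/\epsilon)$, regret $\epsilon$ is attainable in time $\mathrm{poly}(n,d,B,1/\epsilon)$. For every exponent $a$ there is $c_a>0$ such that, when $2\le n\le c_a\log(1/\epsilon)$, no SQ learner attains it for all $d,B$ with $M/\tau^2\le(dB/\epsilon)^a$.*

*Proof.* The first claim is Theorem 4. For the second, simple queries with $H=(0,\infty)$ and $R=1$ are 1-bounded. Apply Theorem 2(b) with $d$ large. □

## 4 EXAMPLES

We report no experiments. Instead we work out what the theorems say about the models used in ranking, starting with those behind Bregman divergences.

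**Proposition 4.** *A nondegenerate natural exponential family $dP_\theta\propto e^{\theta z}d\nu$, $\theta\in\mathbb R$, has proportional odds if and only if $\nu$ is supported on two points.*

*Proof.* With two support points, the only nontrivial curve is logistic. Conversely, proportional odds gives, for every $H$ with a nontrivial curve and every $\theta$,
$$\int_He^{\theta z}d\nu=e^{-b_H}\int_{H^c}e^{\theta(z+\lambda)}d\nu.$$
By uniqueness of Laplace transforms, $\nu|_H$ is a multiple of the translate of $\nu|_{H^c}$ by $\lambda$. If the support has at least three points, there are such half-lines $H_1\supset H_2$ with $\nu(H_1\setminus H_2)>0$. But $H_1^c\subset H_2^c$, so $\nu|_{H_1}$ is absolutely continuous with respect to $\nu|_{H_2}$, a contradiction. □

The general construction uses tied scores. For the familiar families, ties can be removed.

**Proposition 5.** *For the Gaussian, Poisson and Gumbel families, the hardness in Theorem 1 and the conclusion of Corollary 1 hold even when all scores in each list are separated by a positive constant, independent of $d$, $B$ and $\epsilon$.*

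*Proof.* Let the outcome be the whole vector $\boldsymbol y\in\{0,1\}^n$. As functions of $\beta$, its $2^n$ probabilities have the same span as the products $\prod_{j\in J}F(\beta+s_j)$ over subsets $J$. The same holds with $1-F$ in place of $F$.

For the Poisson and Gumbel families take $F(\theta)=1-\exp(-e^\theta)$. The products of $1-F$ are $\exp(-e^\beta\sum_{j\in J}e^{s_j})$. They are linearly independent when the subset sums of the $e^{s_j}$ are distinct.

For the Gaussian family, as $\beta\to-\infty$ the products of $F$ are asymptotic to positive multiples of
$$|\beta|^{-|J|}\exp\Big(-|J|\beta^2/2-\beta\sum_{j\in J}s_j\Big).$$
They are linearly independent when the subset sums of the $s_j$ are distinct.

Both conditions hold on an open dense set. So we may choose arbitrarily small rationals $t_1<s_2<\dots<s_n<t_0$ such that the sets of outcome laws at $s_1=t_0$ and at $s_1=t_1$ both have interior. Lemma 3 is unchanged. Give item $j\ge2$ the value $s_j$ in a new feature of weight one, and take $\delta\le(t_0-s_n)/2$. The arguments of Section 3.3 then apply as written. □

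| Family | Associated loss or model | Fixed $n\ge2$ | $n\ge C\log(1/\epsilon)$, bounded queries |
|---|---|---|---|
| Logistic | Ordered logit | Tractable | Tractable |
| Bernoulli | Binary relative entropy | Tractable | Tractable |
| Gaussian | Squared loss, Thurstone | Hard | Tractable |
| Gumbel | Plackett–Luce | Hard | Tractable |
| Poisson | Generalized KL | Hard | Not settled here |

**Table 1:** Complexity of retargeting when grades may be quantized. Hardness is under (SP) or (LPN).

## 5 CONCLUSION

Under either noisy parity assumption, ranking under arbitrary query-specific offsets and monotone transformations is tractable at a fixed list length exactly for proportional odds families. Joint convexity of the MR cost singles out the squared loss [2], whereas tractability of the ranking problem singles out logistic response curves. For Gaussian and Gumbel noise on bounded queries, the obstruction can be overcome with quasi-polynomial time or with lists of logarithmic length.

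The hard instances use offsets that are correlated with the features, and the regret they force shrinks quickly with the list length. Three questions remain open. The lower bound in Corollary 2 is proved only for statistical queries. The exact exponent between constant and logarithmic list length is unknown. Finally, Theorem 4 does not cover unbounded cut points, or families such as the Poisson that are not location families.
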